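# How Far Ahead Must κ-Explorer Plan? The Price of Discounting in Minimax Model Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** To learn the model of a Markov decision process (MDP) uniformly well, an agent must match its visits to the intrinsic complexity of each state–action pair. The κ-Explorer algorithm of Gu, Mitra and Javidi does so by maximizing the long-run average of a κ-powered complexity-to-visitation ratio. Count-based rewards of this kind are more commonly maximized with a discount factor γ. We ask what discounting costs, and whether a steeper reward can make up for a shorter planning horizon $H=1/\log(1/\gamma)$.

Over MDPs of diameter at most $D$, we show that discounted κ-Explorer misses the minimax benchmark by a worst-case factor $\rho$ with
$$\log\rho=(1+o(1))\left(\frac{D}{H\min\{\kappa,2\}}+\frac{\log D}{\kappa}\right)$$
as $D\to\infty$, uniformly in $\kappa\ge1$ and γ. Curvature therefore compensates for a short horizon only up to $\kappa=2$. On a single MDP, every increasing function of the ratio loses a factor $\gamma^{-(D-7\sqrt D)/2}$, while the guarantee for large κ tends to $\gamma^{-D/2}$. Finally, for a known model, we remove this exponential barrier by changing the Bellman backup.

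## I. Introduction

An agent that estimates an MDP from one trajectory has to travel to the transitions it wants to sample. When every distribution can be sampled directly, optimistic tracking approaches the minimax allocation [4]. In an MDP, allocation becomes a planning problem. Existing methods solve an average-reward problem, follow its solution for an episode, and repeat [3], [5]–[7].

κ-Explorer [1] follows this pattern with the reward $(c/\sqrt d)^\kappa$, where $c$ is the intrinsic complexity of a pair and $d$ its visitation frequency. Its guarantee is within a factor $1+O(\varepsilon)$ of the minimax benchmark once $\kappa\gtrsim\log(1/d_{\min})/\varepsilon$, where $d_{\min}$ is a lower bound on the optimal occupancy. A recent Bayesian version [2] dispenses with optimistic planning. It retains average-reward planning, growing episodes and an occupancy floor.

Count-based exploration is usually implemented differently: the agent acts greedily for the *discounted* sum of its bonuses [8], [9]. It is plausible that a large κ makes discounting harmless. A pair at distance $D$ is discounted by $\gamma^D$, but if $\kappa\gg D/H$, a slight shortfall in its visits raises its reward by much more than that. We show that this reasoning fails in stochastic MDPs.

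Two difficulties arise. First, the discounted greedy step is not a Frank–Wolfe step for the objective of [1], so its convergence analysis is unavailable. Discounted planning does give such a step when the objective is itself discounted and the agent can restart [10], but that is a different problem. Second, reductions from average to discounted reward [11], [12] treat a fixed reward and have an additive error that is useful only for long horizons. Here the reward changes at every step, and we need a multiplicative bound for every horizon.

In this paper, we determine the worst-case price of discounting to first order in the exponent, jointly in κ, γ and $D$. We also show that, to this order, large powers are optimal among all increasing functions of the ratio. The lower bound exploits the known fact that discounting is risk-seeking with respect to delay [13], [14]. Other failures of intrinsic rewards, in which the maximizer skips an informative action, are constructed in [15]. We know of no earlier bound on the long-run minimax allocation of a discounted count-based explorer.

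## II. Problem Formulation

We use the setting of [1], except that the finite action set may depend on the state. Write $i=(s,a)$ for a state–action pair, $P_i$ for its next-state distribution, and $P_iv=\sum_{s'}P_i(s')v(s')$. At time $t=0,1,\dots$ the agent is in state $s_t$ and plays a pair $i_t$.

Let $T_i(t)$ count the plays of $i$ before time $t$. Put $T_i^+=\max\{T_i,1\}$ and $\widehat d_i(t)=T_i(t)/t$. The empirical kernel is $\widehat P_t$, with uniform rows at unplayed pairs.

A nonnegative vector $X$ indexed by pairs is *balanced* if $\sum_aX_{s,a}=\sum_iX_iP_i(s)$ for every $s$. The balanced probability vectors form the occupancy polytope $\mathcal D^{(P)}$. The intrinsic complexity, the minimax criterion and the benchmark are
$$c_i=\sum_{s'}\sqrt{P_i(s')(1-P_i(s'))},\qquad V(\mathbf d)=\max_i\frac{c_i}{\sqrt{d_i}},\qquad V^\star=\min_{\mathbf d\in\mathcal D^{(P)}}V(\mathbf d).$$
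The worst $\ell_1$ error scale after $t$ steps is $V(\widehat{\mathbf d}(t))/\sqrt t$. Losing a factor $\rho$ in $V$ therefore costs a factor $\rho^2$ in samples.

The diameter is the maximum, over ordered pairs of distinct states, of the least expected travel time from the first to the second [16].

**Assumption 1.** The diameter is at most $D<\infty$, and $c_i>0$ for all $i$.

Throughout, $w_i=c_i^2$, $L=(V^\star)^2$, $\alpha=\kappa/2$ and $H=1/\log(1/\gamma)$. A minimizer $\mathbf d^\star$ of $V$ satisfies
$$w_i\le L\,d_i^\star\quad\text{for all }i,\qquad\text{and hence}\qquad \sum_iw_i\le L.\tag{1}$$

## III. Discounted κ-Explorer: Algorithm and Main Results

### A. Discounted κ-Explorer

The only inputs are $\kappa\ge1$ and $\gamma\in(0,1)$. Let $\widehat c_i$ be the complexity computed from $\widehat P_t$, and set $\widetilde c_i=\widehat c_i+(T_i^+)^{-1/2}$.

**Algorithm 1.** At each time $t$:

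1. Set $\widetilde r_i=\big(\widetilde c_i/\sqrt{T_i^+}\big)^\kappa$.
2. Solve $\widetilde v(s)=\max_a\{\widetilde r_{s,a}+\gamma\widehat P_{s,a}\widetilde v\}$.
3. Play any action attaining the maximum at $s_t$.

The reward has the form used in [1], up to a common factor $t^{\kappa/2}$ that does not affect the action. We claim no novelty for the algorithm. It is the standard count-based scheme with this reward, and to our recollection an earlier version of [1] also proposed an online dynamic-programming heuristic.

More generally, a *ratio-based explorer* replaces Step 1 by $\widetilde r_i=f_t\big(\widetilde c_i/\sqrt{T_i^+}\big)$. Here $f_t$ is any strictly increasing real function, and it may depend on the history and on $P$. Such an explorer may also use the true $P$ and $c$ in place of their estimates.

### B. Main Theorems

Let $\rho(\kappa,\gamma,D)$ be the least number such that Algorithm 1 satisfies
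$$\limsup_{t\to\infty}V(\widehat{\mathbf d}(t))\le\rho(\kappa,\gamma,D)\,V^\star$$
almost surely on every MDP obeying Assumption 1.

**Theorem 1 (Price of discounting).** As $D\to\infty$, uniformly in $\kappa\ge1$ and $\gamma\in(0,1)$,
$$\log\rho(\kappa,\gamma,D)=\left(1+O\Big(\frac{\log\log D}{\log D}\Big)\right)\Lambda,\qquad \Lambda:=\frac{D}{H\min\{\kappa,2\}}+\frac{\log D}{\kappa}.$$

For large $D$, a worst-case factor $1+\varepsilon$ with $\varepsilon\le1$ thus requires $H$ of order $D/\varepsilon$ and κ of order $(\log D)/\varepsilon$, and these orders suffice. The upper bound is explicit for every $D$.

**Theorem 2 (Guarantee).** Suppose Assumption 1 holds. Let $\beta>1$ satisfy $\alpha\le\beta\le\alpha+1$, and put $\Gamma=(1-\gamma^{D+1})/(1-\gamma)\le D+1$. Almost surely, Algorithm 1 satisfies
$$V(\widehat{\mathbf d}(t))\le\sqrt{\frac{\beta}{\beta-1}}\;\gamma^{-D\beta/\kappa}\,\Gamma^{1/\kappa}\,V^\star+O\left(\sqrt{\frac{\log t}{t}}\right).$$
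The implied constant may depend on the MDP, the parameters and the sample path. In particular, for $\kappa>2$,
$$\rho(\kappa,\gamma,D)\le\sqrt{\frac{\kappa}{\kappa-2}}\;\gamma^{-D/2}(D+1)^{1/\kappa}.\tag{2}$$

This factor does not depend on the numbers of states and actions. No episodes, occupancy floor or mixing assumption are needed. As $\kappa\to\infty$, the right side of (2) tends to $\gamma^{-D/2}$, and no other reward shape does essentially better.

**Theorem 3 (Barrier for all reward shapes).** For every $\gamma\in(0,1)$ and $D\ge49$, there is an MDP obeying Assumption 1 on which every ratio-based explorer satisfies, almost surely,
$$\liminf_{t\to\infty}V(\widehat{\mathbf d}(t))\ge\gamma^{-(D-7\sqrt D)/2}\,V^\star.$$

## IV. Theoretical Analysis

We relate discounted values to $V^\star$, follow these values along the trajectory, and then construct matching instances.

### A. Discounted Values and the Minimax Benchmark

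**Lemma 1.** Let $v$ be the optimal discounted value under $P$ of a reward $r\ge0$, and let $\mu=(1-\gamma)\max v$. Then
$$\min v\ge\gamma^D\max v,\qquad \max_ir_i\le\Gamma\mu,\qquad \sum_iw_ir_i\le L\mu.$$

*Proof.* From any state $s$, some policy reaches a maximizer of $v$ at a time $\sigma$ with $\mathbb E\sigma\le D$. By Jensen's inequality, $v(s)\ge\mathbb E[\gamma^\sigma]\max v\ge\gamma^D\max v$. This is a multiplicative form of the span bound in [16].

For $i=(s,a)$, the Bellman equation gives $r_i\le v(s)-\gamma P_iv$, which proves the second claim. Averaging the same inequality under the balanced vector $\mathbf d^\star$ gives
$$\sum_id_i^\star r_i\le(1-\gamma)\sum_{s,a}d^\star_{s,a}v(s)\le\mu.$$
The third claim follows from (1). ∎

### B. Trajectory Analysis

**Lemma 2.** Almost surely, Algorithm 1 plays every pair infinitely often.

Let $t_0$ be the first time at which all counts are positive. For $t\ge t_0$, define the exact reward $r_t(i)=(w_i/T_i(t))^\alpha$, and let $v_t$ and $\mu_t$ be as in Lemma 1. Set
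$$\xi_t=\frac{r_t(i_t)}{\mu_t}\in[0,\Gamma],\qquad W_t=\mu_t^{-1/\alpha}.$$
The exact rewards never increase, so $W_t$ is nondecreasing. By Lemma 1,
$$V(\widehat{\mathbf d}(t))^2=t\max_ir_t(i)^{1/\alpha}\le\Gamma^{1/\alpha}\,t/W_t.\tag{3}$$

We collect the error terms in
$$e_t=\max_i\Big\{\|\widehat P_{t,i}-P_i\|_1+|\widetilde c_i(t)-c_i|+\frac1{T_i(t)}\Big\},\qquad E_t=\sqrt{t\log t}+\sum_{\tau=t_0}^{t-1}e_\tau.$$
The next two lemmas say that the agent keeps collecting normalized reward, and that it can do so only if $W_t$ grows. Neither requires $\widehat{\mathbf d}(t)$ to converge.

**Lemma 3.** Almost surely, $\sum_{\tau=t_0}^{t-1}\xi_\tau\ge\gamma^Dt-O(E_t)$.

**Lemma 4.** For β as in Theorem 2, $\sum_{\tau=t_0}^{t-1}\xi_\tau^{\beta/\alpha}\le\frac{\beta}{\beta-1}LW_t+O(E_t)$.

Lemmas 2–4 are proved in Appendix A.

*Proof of Theorem 2.* Lemma 2 and the strong law of large numbers give $e_t\to0$, so $E_t=o(t)$. Since $\beta/\alpha\ge1$, Jensen's inequality and Lemmas 3 and 4 yield
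$$\frac{\beta}{\beta-1}LW_t\ge\gamma^{D\beta/\alpha}\,t-O(E_t).$$
Substituting in (3) proves the bound with remainder $O(E_t/t)$.

In particular, $V(\widehat{\mathbf d}(t))$ is eventually bounded, so every count grows linearly. Apply the law of the iterated logarithm to the i.i.d. samples of each pair. Since the complexity is smooth near $P_i$ among distributions with the same support, $e_t=O(\sqrt{\log t/t})$. Hence $E_t=O(\sqrt{t\log t})$. ∎

### C. Hard Instances

The instances combine two effects.

- **Myopia.** A pair at the end of a loop of length $m$ is ignored until its reward outweighs the discount $\gamma^{m-1}$. This costs about $\gamma^{-m/\kappa}$, which a large κ removes.
- **Gambling.** The agent can return to the pairs that need most samples by a safe route or by a gamble. The gamble is usually faster but occasionally causes a very long delay, which discounting largely hides. The agent then prefers the gamble for every reward shape.

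**Proposition 1.** Let $2\le k\le\ell$ and $m\ge2$ be integers with
$$k+\ell+m+\frac{2\ell}{k-1}+1\le D,\qquad\text{and put}\qquad G=\frac{(k-1)(\ell-k/2)}{2(k+1)H}.$$
For every $\kappa\ge1$ and $\varepsilon>0$, there is an MDP obeying Assumption 1 on which the following hold almost surely.

(a) Every ratio-based explorer has $\liminf_t\log\big(V(\widehat{\mathbf d}(t))/V^\star\big)\ge G-\varepsilon$.

(b) Algorithm 1 has
$$\liminf_t\log\frac{V(\widehat{\mathbf d}(t))}{V^\star}\ge G+\frac1\kappa\log\frac{\sum_{j=0}^{m-1}\gamma^{-j}}{k+1}-\varepsilon.$$

Appendix B contains the construction and the proof.

*Proof of Theorem 3.* Take $k=\lceil\sqrt D\rceil$, $\ell=\lfloor D-4\sqrt D\rfloor$ and $m=2$. Then $k\le\ell$ and $2\ell/(k-1)\le2\sqrt D$, so Proposition 1 applies. Moreover,
$$2HG\ge\ell-\frac k2-\frac{2\ell}{k+1}\ge D-\frac{13}2\sqrt D-\frac32>D-7\sqrt D.$$
Use part (a) with a small enough ε. ∎

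*Proof of Theorem 1.* We begin with the upper bound. If $\kappa\ge3$, then (2) gives $\log\rho\le\Lambda+4/\kappa\le(1+4/\log D)\Lambda$.

If $1\le\kappa<3$, apply Theorem 2 with $\beta=\max\{1,\alpha\}+1/(2+D/H)$. This gives
$$\log\rho\le\Lambda+\tfrac12\log(3+D/H)+2.$$
In this range $\Lambda\ge(D/H+\log D)/3$. The relative error is therefore $O(\log\Lambda/\Lambda)=O(\log\log D/\log D)$.

For the lower bound, use Proposition 1(b) and let $n=\lceil D/\log D\rceil$. If $\kappa\ge2$, take $k=\lceil\log D\rceil$, $m=n$ and $\ell=\lfloor D\rfloor-5n$, which is admissible for large $D$. Then $G=(1-O(1/\log D))D/(2H)$. The second term is at least
$$\frac1\kappa\log\frac{n}{k+1}=\frac{\log D-O(\log\log D)}{\kappa}.$$

If $1\le\kappa<2$, take $k=\ell=2$ and $m=\lfloor D\rfloor-9$. Dropping $G$ and keeping the $n$ largest terms of the sum gives $\kappa\log\rho\ge(m-n)/H+\log(n/3)$. In both cases, $\log\rho\ge(1-O(\log\log D/\log D))\Lambda$. ∎

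## V. Discussion and Conclusion

### A. Specific Choices of κ and γ

The choice $\kappa=1$ gives the familiar $T^{-1/2}$ bonus [8], weighted by complexity, and $\kappa=2$ gives a $T^{-1}$ bonus. By Theorem 1, passing from the first to the second asymptotically halves $\log\rho$. Further increases of κ reduce only the term $(\log D)/\kappa$.

Without discounting, that term alone bounds the loss. Recall the objective $U_\kappa$ of [1], a weighted α-fair utility [17] with gradient $(c_i/\sqrt{d_i})^\kappa$. Let $\mathbf d_\kappa^\star$ maximize it over $\mathcal D^{(P)}$.

**Proposition 2.** Under Assumption 1, $V(\mathbf d_\kappa^\star)\le(D+1)^{1/\kappa}V^\star$ for every $\kappa\ge2$.

Thus $\kappa\ge\log(D+1)/\log(1+\varepsilon)$ brings the surrogate optimum of [1] within a factor $1+\varepsilon$ of $V^\star$, however small $d_{\min}$ is. The proof is in Appendix C.

### B. Other Bellman Backups

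Theorem 3 rules out a remedy through the shape of the reward. We can instead remove the preference for gambles by averaging values geometrically:
$$v(s)=\max_a\big\{r_{s,a}+\gamma\exp(P_{s,a}\log v)\big\}.\tag{4}$$
The iterates of (4) from zero increase and are bounded by $\max r/(1-\gamma)$. We take their limit as the solution.

**Proposition 3.** Suppose Assumption 1 holds and $P$ is known. An agent that is greedy for (4) with rewards $(w_i/T_i^+)^\alpha$ satisfies, almost surely,
$$\limsup_tV(\widehat{\mathbf d}(t))\le\sqrt{2D+2}\,\big(2H\gamma^{-D-1}\big)^{1/\kappa}\,V^\star.$$

For every γ, this factor tends to $\sqrt{2D+2}$ as $\kappa\to\infty$. The proof, in Appendix D, allows arbitrary positive weights in place of $c$. On a deterministic kernel, (4) is the ordinary backup. The exponential barrier that persists for large κ therefore requires random transitions.

### C. Conclusion

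Discounted κ-Explorer is uniformly near-minimax when its horizon is large compared with $D$ and its curvature is large compared with $\log D$. Neither condition can replace the other.

Our guarantees are asymptotic, and we have not bounded the initial transient. The hard instances use state-dependent action sets, with many actions at one state. The price for a fixed number of actions remains open, as does the question of whether (4) attains $V^\star$ as $\kappa\to\infty$.

## Appendix A. Proofs of Lemmas 2–4

### Proof of Lemma 2

Generate the successive outcomes of each pair from its own i.i.d. sequence, and work on the event that all these sequences obey the strong law. Let $I$ be the set of pairs played infinitely often, and let $\mathcal S_\infty$ be the set of their states.

For $i\in I$, we have $\widetilde r_i\to0$ and $\widehat P_{t,i}\to P_i$, and $P_i$ is supported on $\mathcal S_\infty$. For $i\notin I$, the estimates are eventually constant and $\widetilde r_i>0$. Discounted values are continuous in the reward and the kernel, so $\widetilde v_t$ converges to some $v_\infty\ge0$.

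Each $i=(s,a)\in I$ is greedy infinitely often, so $v_\infty(s)=\gamma P_iv_\infty$. Applying this at a maximizer of $v_\infty$ over $\mathcal S_\infty$ shows that $v_\infty=0$ on $\mathcal S_\infty$.

A pair $(s,a)\notin I$ with $s\in\mathcal S_\infty$ would force $v_\infty(s)>0$, so no such pair exists. Thus $\mathcal S_\infty$ is closed under all actions. Since the diameter is finite, $\mathcal S_\infty$ contains every state and $I$ contains every pair. ∎

### Proof of Lemma 3

By Lemma 1, $\|\widetilde r_t-r_t\|_\infty=O(e_t\mu_t)$. The estimated and exact Bellman operators therefore differ at $v_t$ by $O(e_t\mu_t)$. Contraction gives $\|\widetilde v_t-v_t\|_\infty=O(e_t\mu_t)$.

Put $h_t=v_t/\mu_t$, so that $\gamma^D\le(1-\gamma)h_t\le1$. Since $i_t$ is greedy for $\widetilde v_t$,
$$\xi_t=h_t(s_t)-\gamma P_{i_t}h_t+O(e_t).$$
One step multiplies each exact reward by a factor in $[(1+e_t)^{-\alpha},1]$. The optimal value is monotone and positively homogeneous in the reward, so $\|h_{t+1}-h_t\|_\infty=O(e_t)$. Consequently,
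$$\xi_t=(1-\gamma)h_t(s_t)+\gamma\big[h_t(s_t)-h_{t+1}(s_{t+1})\big]+\gamma\big[h_t(s_{t+1})-P_{i_t}h_t\big]+O(e_t).$$

The first term is at least $\gamma^D$, and the second telescopes. From the stopping time $t_0$ onward, the third is a bounded martingale difference. By Azuma's inequality and the Borel–Cantelli lemma, its partial sums are almost surely $O(\sqrt{t\log t})$. ∎

### Proof of Lemma 4

Let $\theta=(\beta-1)/\alpha\in(0,1]$, and define
$$\Phi_t=\sum_iw_i^\beta\,T_i(t)^{1-\beta}=\sum_iw_i\,r_t(i)^\theta.$$
Hölder's inequality, Lemma 1 and (1) give
$$\Phi_t\le\Big(\sum_iw_ir_t(i)\Big)^\theta\Big(\sum_iw_i\Big)^{1-\theta}\le L\mu_t^\theta=LW_t^{1-\beta}.\tag{5}$$

For $i=i_\tau$ and $T=T_i(\tau)$,
$$\Phi_\tau-\Phi_{\tau+1}\ge(\beta-1)w_i^\beta(T+1)^{-\beta}\ge(\beta-1)(w_i/T)^\beta(1-\beta/T).$$
Also $\xi_\tau^{\beta/\alpha}=W_\tau^\beta(w_i/T)^\beta$, and $\xi_\tau\le\Gamma$. It follows that
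$$(\beta-1)\,\xi_\tau^{\beta/\alpha}\le W_\tau^\beta(\Phi_\tau-\Phi_{\tau+1})+O(e_\tau).$$

By monotonicity and convexity, $0\le W_\tau^\beta-W_{\tau-1}^\beta\le\beta W_\tau^{\beta-1}(W_\tau-W_{\tau-1})$. Summation by parts and (5) now yield
$$\begin{aligned}\sum_{\tau=t_0}^{t-1}W_\tau^\beta(\Phi_\tau-\Phi_{\tau+1})&\le W_{t_0}^\beta\Phi_{t_0}+\sum_{\tau=t_0+1}^{t-1}\Phi_\tau\big(W_\tau^\beta-W_{\tau-1}^\beta\big)\\&\le LW_{t_0}+\beta L(W_{t-1}-W_{t_0})\le\beta LW_t.\end{aligned}$$
Dividing by $\beta-1$ completes the proof. ∎

## Appendix B. Proof of Proposition 1

### Construction

Define the break-even probabilities
$$p_0=\Big(\sum_{j=0}^{\ell-1}\gamma^{-j}\Big)^{-1},\qquad q_0=\frac{1-\gamma^{k-1}}{1-\gamma^\ell}.$$
They lie in $(0,1)$ and satisfy
$$\frac{\gamma p_0}{1-\gamma+\gamma p_0}=\gamma^\ell,\qquad\gamma(1-q_0+q_0\gamma^\ell)=\gamma^k.\tag{6}$$
Since $(1-\gamma^n)/n$ decreases in $n$, we have $q_0\ge(k-1)/\ell$. Moreover, $q_0/p_0=\sum_{j=\ell-k+1}^{\ell-1}\gamma^{-j}$. The AM–GM inequality, applied to these $k-1$ terms and two ones, gives
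$$\frac{2+q_0/p_0}{k+1}\ge e^{2G}.\tag{7}$$

The instance has parameters $p\in(p_0,1)$, $q\in(0,q_0)$, $0<\lambda\le\delta<1/2$ and an integer $N$. We first fix $(p,q,\delta)$ close to $(p_0,q_0,0)$, and then take $N$ large and λ small.

A *move with slip* $u$ is an action that reaches a designated other state with probability $1-u$ and otherwise stays in place. Its weight is $c^2=4u(1-u)$. The MDP has three special states $x,y,z$ and the following actions.

- At $x$ there are $N$ *work actions*. Each is a move to $y$ with slip δ and weight $w_\delta=4\delta(1-\delta)$.
- At $y$ a *gamble* leads to $z$ with probability $q$, and otherwise to $x$.
- At $z$ a *gamble* leads to $x$ with probability $p$, and otherwise stays at $z$.
- A *safe route* of $k$ moves leads from $y$ to $x$, and another of $\ell$ moves leads from $z$ to $x$. All these moves have slip λ.
- A *loop* of $m$ moves leads from $x$ back to $x$. Its last move, denoted $*$, has slip δ. The others have slip λ.

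The safe routes and the loop have disjoint interiors, and each interior state has only its forward move. Every pair has $0<w_i\le1$. The initial state is $x$.

### Step 1: Diameter and benchmark

Alternating a work action with the gamble at $y$ reaches $z$ from $x$ in expected time at most $2/(q(1-\delta))$.

If a target state lies ahead on the current route, move forward to it. Otherwise, go to $x$ along the current route, go to the start of the target's route, and move forward. This crosses no route edge twice. The diameter is therefore at most $(k+\ell+m+2/q)/(1-\delta)$, which is at most $D$ when $(q,\delta)$ is close to $(q_0,0)$.

The expected counts of a closed excursion with finite mean length form a balanced vector. For a work action, use the excursion that repeats it until it succeeds and returns by the safe route from $y$. For any other pair, play it once and return to its state as quickly as possible.

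Adding these vectors with coefficients $w_i$ gives a balanced $X\ge w$. Normalizing $X$ shows that
$$L\le\sum_iX_i\le\frac{Nw_\delta(k+1)}{1-\delta}+(k+\ell+m+2)(D+1).\tag{8}$$

### Step 2: The safe routes are rarely entered

If some pair is played only finitely often, then $V(\widehat{\mathbf d}(t))\to\infty$ and both claims hold. We may therefore assume that all estimates converge. At all large times, each empirical row has the true support, and the empirical gamble probabilities satisfy $\widehat p>p_0$ and $\widehat q<q_0$.

Fix one work action, and call it and the two gambles the *reference pairs*. Let $v$ be the optimal value under $\widehat P_t$ of any reward that is nonnegative on these three pairs. Playing only reference pairs keeps the agent in $\{x,y,z\}$, so $v(x)\ge0$. The Bellman inequalities for the gambles give
$$v(z)\ge\gamma\big[\widehat p\,v(x)+(1-\widehat p)v(z)\big],\qquad v(y)\ge\gamma\big[(1-\widehat q)v(x)+\widehat q\,v(z)\big].$$
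Together with (6), they imply
$$v(z)\ge\gamma^\ell v(x),\qquad v(y)\ge\gamma^kv(x).\tag{9}$$

Suppose a ratio-based explorer plays the first move of a safe route at a large time $t$. Subtract the smallest reference reward from all rewards. This preserves greedy actions and makes (9) applicable.

The value at the start of the route equals the expected discounted reward along it plus $\mathbb E[\gamma^\sigma]v(x)$. Here the travel time $\sigma$ is at least the route's length. If every shifted reward on the route were negative, this would contradict (9).

Hence some move $j$ on the route has reward at least that of a reference pair $i$. Since $f_t$ is strictly increasing,
$$\widetilde c_j^{\,2}/T_j(t)\ge\widetilde c_i^{\,2}/T_i(t)\ge\widetilde c_i^{\,2}/t.$$
Thus $T_j(t)\le(4\lambda/w_{\rm ref}+o(1))t$, where $w_{\rm ref}$ is the smallest reference weight.

Every earlier entry into the route led to a play of $j$. Applying this bound at the most recent play of the first move, we conclude that each safe route is entered at most $(4\lambda/w_{\rm ref}+o(1))t$ times before any time $t$. The same argument applies when true quantities replace the estimates.

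### Step 3: Proof of part (a)

Let $n$ be the number of successful work actions before time $t$. Let $g_y,g_z$ count the plays of the two gambles, and let $n_y,n_z$ count the entries into the two safe routes. Comparing arrivals with departures at $y$ and $z$, and using the strong law,
$$g_y\ge n-n_y-1,\qquad p\,g_z+n_z=q\,g_y+o(t).$$
Since $t\ge n+g_y+g_z$, Step 2 gives
$$(2+q/p)\,n\le(1+C\lambda+o(1))\,t,$$
where $C$ depends only on $p,q,\delta$.

The least-played work action has count $T_{\min}(t)\le(1+o(1))n/(N(1-\delta))$. Therefore
$$\liminf_t\frac{w_\delta\,t}{T_{\min}(t)}\ge\frac{(1-\delta)Nw_\delta(2+q/p)}{1+C\lambda}.\tag{10}$$
We also have $V(\widehat{\mathbf d}(t))^2\ge w_\delta t/T_{\min}(t)$. With the parameters chosen in the stated order, the ratio of the right sides of (10) and (8) is arbitrarily close to $(2+q_0/p_0)/(k+1)$. Part (a) follows from (7).

### Step 4: Proof of part (b)

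Suppose Algorithm 1 plays the first move of the loop at a large time $t$. Let $\widetilde r_{\rm w}$ be the reward of the least-played work action. All rewards are positive, so (9) holds without a shift, and
$$\widetilde v(x)\ge\widetilde r_{\rm w}+\gamma\min\{\widetilde v(x),\widetilde v(y)\}\ge\widetilde r_{\rm w}+\gamma^{k+1}\widetilde v(x).$$

Completing the loop takes at least $m$ steps, and reaching $*$ takes at least $m-1$. Under $\widehat P_t$, each move is played at most $(1+o(1))/(1-\delta)$ times in expectation during one traversal. Since the loop is greedy,
$$(1-\gamma^m)\,\widetilde v(x)\le\frac{1+o(1)}{1-\delta}\Big(\gamma^{m-1}\widetilde r_*+\sum_{j\ne*}\widetilde r_j\Big),$$
where $j$ ranges over the other loop moves.

All loop moves have succeeded equally often, so $T_*/T_j\to(1-\lambda)/(1-\delta)\le2$. Also $w_j/w_*\le2\lambda/\delta$. Hence $\widetilde r_j\le(1+o(1))(4\lambda/\delta)^\alpha\,\widetilde r_*$. Combining these bounds and using $w_*=w_\delta$, we obtain
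$$\Big(\frac{T_{\min}(t)}{T_*(t)}\Big)^\alpha\ge(1-o(1))B,\qquad B:=\frac{(1-\delta)(1-\gamma^m)}{(1-\gamma^{k+1})\big(\gamma^{m-1}+m(4\lambda/\delta)^\alpha\big)}.$$

This inequality extends to all large times. Between consecutive plays of the first loop move, $*$ succeeds at most once. By the strong law, $T_*$ then changes by a factor $1+o(1)$, while $T_{\min}$ does not decrease. Consequently,
$$V(\widehat{\mathbf d}(t))^2\ge\frac{w_\delta\,t}{T_*(t)}\ge(1-o(1))\,B^{1/\alpha}\,\frac{w_\delta\,t}{T_{\min}(t)}.$$

For small δ and then small λ, the constant $B$ is arbitrarily close to
$$\frac{\sum_{j=0}^{m-1}\gamma^{-j}}{\sum_{j=0}^{k}\gamma^j}\ge\frac{\sum_{j=0}^{m-1}\gamma^{-j}}{k+1}.$$
Part (b) follows from (7), (8) and (10). ∎

## Appendix C. Proof of Proposition 2

For $\kappa\ge2$, the objective $U_\kappa$ tends to $-\infty$ when a coordinate tends to zero. Since $\mathbf d^\star>0$ is feasible, the maximizer $\mathbf d=\mathbf d_\kappa^\star$ is strictly positive.

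Put $r_i=(w_i/d_i)^\alpha$. The Lagrange conditions give a scalar $g$ and a function $h$ with
$$r_{s,a}=g+h(s)-P_{s,a}h\qquad\text{for all }(s,a).$$
Averaging under $\mathbf d$ and under $\mathbf d^\star$ gives $g=\sum_id_ir_i=\sum_id_i^\star r_i>0$.

Since $r\ge0$, no action increases $h$ by more than $g$ in expectation. Optional stopping along a fastest policy from a minimizer to a maximizer of $h$ gives $\max h-\min h\le gD$. Therefore $V(\mathbf d)^\kappa=\max_ir_i\le(D+1)g$.

Finally, Jensen's inequality and (1) give
$$g^{1+1/\alpha}\le\sum_id_ir_i^{1+1/\alpha}=\sum_iw_ir_i\le Lg.$$
Hence $g\le L^\alpha=(V^\star)^\kappa$. ∎

## Appendix D. Proof of Proposition 3

Let $r_t(i)=(w_i/T_i^+(t))^\alpha$, let $v_t>0$ be the corresponding solution of (4), and put $h_t=\log v_t$. By (4), $P_{s,a}h_t-h_t(s)\le1/H$ for every pair. As in Appendix C, this gives $\max h_t-\min h_t\le D/H$.

For the greedy pair, define
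$$\zeta_t:=h_t(s_t)-P_{i_t}h_t+\frac1H=\log\Big(1+\frac{r_t(i_t)}{\gamma\exp(P_{i_t}h_t)}\Big)\in\Big[0,\frac{D+1}{H}\Big].$$

The solution of (4) is monotone in the reward and is at least $\min_ir_t(i)$. Each $h_t(s)$ is therefore nonincreasing in $t$, with total decrease $O(\log t)$. Telescoping gives $\sum_{\tau<t}[h_\tau(s_\tau)-h_\tau(s_{\tau+1})]=O(\log t)$.

The martingale differences $h_\tau(s_{\tau+1})-P_{i_\tau}h_\tau$ are bounded. Thus $\sum_{\tau<t}\zeta_\tau=t/H+o(t)$ almost surely. It follows that at least $t/(2D+2)-o(t)$ of the times $\tau<t$ have $\zeta_\tau\ge1/(2H)$.

At each such time, $\log(1+u)\le u$ gives
$$r_\tau(i_\tau)\ge\frac{\gamma\min v_\tau}{2H}\ge\vartheta\max_ir_\tau(i)\ge\vartheta\max_ir_t(i),\qquad\vartheta:=\frac{\gamma^{D+1}}{2H}.$$
With $u_t=\min_iT_i^+(t)/w_i$, this reads $T^+_{i_\tau}(\tau)\le\vartheta^{-1/\alpha}w_{i_\tau}u_t$. Pair $i$ therefore accounts for at most $1+\vartheta^{-1/\alpha}w_iu_t$ of these times. Summing over $i$ and using (1),
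$$\frac{t}{2D+2}-o(t)\le\vartheta^{-1/\alpha}L\,u_t.$$
In particular, all counts diverge, and eventually $V(\widehat{\mathbf d}(t))^2=t/u_t$. Rearranging proves the claim. ∎
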